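# Removing κ from Multinomial Logistic Bandits: How Many Policy Updates Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial logistic bandits can be solved with $\tilde O(\sqrt T)$ regret in $O(\log\log T)$ batches. However, the guarantee has a lower-order term containing the non-linearity parameter $\kappa$, which is exponential in the parameter norm $S$. We ask how much adaptivity it takes to remove this term, and answer the question for $K$ outcomes and arms on the unit sphere of $\mathbb R^d$, $d\ge K+2$. Our algorithm, `MERGE-MNL`, has regret $\tilde O(d\sqrt{KT}+\mathrm{poly}(K,d,S))$ and uses $O(\Lambda+\log\log T)$ batches fixed in advance, where
$$\Lambda=\min\Big\{\sqrt K,\ \frac{\log S}{\log(2+\log_K S)}\Big\}.$$
When $d\le S^{1/4}$, we show that every such guarantee requires $\Omega(\Lambda)$ policy updates, even if their times are chosen adaptively. For fixed $K$, $d$ and $L$, the horizon at which $L$ updates begin to give nontrivial regret is $S^{K/L^2\pm O(1)}$. We also show that $O(\log\log T)$ updates can force linear regret when $K$, $d$ and $S$ are all $T^{o(1)}$.

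## 1 Introduction

In a multinomial logistic (MNL) bandit, the learner plays an arm, observes one of several outcomes drawn from a softmax model, and collects the reward attached to that outcome. The model is difficult because an outcome can be exponentially rare, in which case the data say almost nothing about its parameter. Regret bounds account for this through a quantity $\kappa\ge e^S$. A bound is usually called $\kappa$-free if $\kappa$ appears only in its lower-order terms.

Midigeshi, Goyal and Sinha (2025) studied this model under *limited adaptivity*, where the policy may be updated only a few times. Their algorithm `B-MNL-CB` uses $O(\log\log T)$ batches, and they point out that none of its batch lengths, including the warm-up, depends on $\kappa$. Its regret bound nevertheless contains a term of order $\kappa T^{1/4}$, so it is uninformative until $T$ is exponential in $S$. This raises a question. Can a warm-up of polynomial length remove $\kappa$ from the entire bound, and how many batches would it need?

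The question is meaningful only on arm sets where some learner can avoid an exponential cost (see Remark 4.2). We study the unit sphere, that is, all normalized feature vectors, with fewer outcomes than features.

### 1.1 Contributions

- We give an algorithm, `MERGE-MNL`, that trades the number $L$ of warm-up batches against their length (Theorem 3.1). With $L=O(\Lambda)$, no term of its regret involves $\kappa$ or $e^S$.
- We prove a lower bound for all algorithms with $L$ updates, batched or rarely switching (Theorem 4.1). Together, the two theorems show that $\Theta(\Lambda)$ updates are necessary and sufficient for a polynomial burn-in (Corollary 5.2).
- We quantify the cost of having fewer updates. The burn-in is $S^{K/L^2\pm O(1)}$ for fixed $K$, and $\exp(S^{\Theta(1/L)})$ when $K$ is about $S^{1/4}$ (Corollaries 5.1 and 5.3). There are also problems on which $O(\log\log T)$ updates give linear regret while $O((\log\log T)^2)$ batches give regret $T^{1/2+o(1)}$.

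### 1.2 Related works

Amani and Thrampoulidis (2021) introduced the model. Zhang and Sugiyama (2023) obtained a $\kappa$-free leading term efficiently. Lee et al. (2024) obtained the leading term $d\sqrt{KT}$, and Boudart et al. (2025) refined it using the curvature at the optimal arm. These algorithms update in every round, and their bounds still have a term proportional to $\kappa$. For $K=1$, Abeille et al. (2021) showed that this term can be avoided on the unit ball. Hsu and Mazumdar (2024) showed that a non-adaptive Gaussian design estimates the direction of a binary logistic parameter with polynomially many samples.

The $\log\log T$ batch complexity is known for multi-armed bandits (Gao et al., 2019), and that many batches suffice for linear and generalized linear bandits with stochastic contexts (Ruan et al., 2021; Sawarni et al., 2024; Yu and Oh, 2026). Ruan et al. also showed that adversarial contexts require more switches. Our lower bound uses one fixed arm set and has a different cause: some outcomes hide others. Rajaraman et al. (2024) studied the burn-in of ridge bandits, and Chierichetti et al. (2026) studied learning a featureless MNL model. Both separate non-adaptive from fully adaptive sampling. We are not aware of earlier bounds on the MNL burn-in as a function of the number of updates.

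Our proofs borrow two general ideas. Hiding random orthogonal directions so that each round reveals one layer goes back to Nemirovski (1994); see also Balkanski and Singer (2018). Recovering the affine span of hidden points by queries on the sphere appears in Black and So (2026), where the oracle returns the nearest point itself and the number of rounds is linear in the rank. We observe only a noisy label. The new ingredient in both of our bounds is the rate at which outcomes can be exchanged for scale, which produces $\sqrt K$.

## 2 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $N=K+1$ and $\iota=\log(2NST)$. The letter $c$ denotes an absolute constant that may change from line to line. We assume $S\ge1$ and $T\ge4$. A vector $\theta\in\mathbb R^{Kd}$ has blocks $\theta_1,\dots,\theta_K\in\mathbb R^d$. We set $\theta_0=0$ and $\mathrm{osc}(\theta)=\max_{0\le i,j\le K}\|\theta_i-\theta_j\|$.

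**Multinomial Logistic Bandits:** In round $t$, the learner plays a unit vector $x_t\in\mathbb R^d$ and observes $y_t\in\{0,\dots,K\}$ with law $z(x_t,\theta^\star)$, where
$$z_i(x,\theta)=\frac{\exp(x^\top\theta_i)}{\sum_{j=0}^K\exp(x^\top\theta_j)}.$$
The unknown $\theta^\star$ lies in $\Theta=\{\theta:\|\theta\|\le S\}$. The bound $S$ and the rewards $\rho_i\in[0,1]$, with $\rho_0=0$, are known. Writing $f(x,\theta)=\sum_i\rho_iz_i(x,\theta)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_xf(x,\theta^\star)-f(x_t,\theta^\star)\Big].$$
A fixed arm set is a special case of both stochastic and adversarial contexts, so our lower bound applies to both settings of Midigeshi et al.

**Limited Adaptivity:** An algorithm with $L$ updates runs in at most $L+1$ epochs. At the start of an epoch, it uses its history and a private random seed to choose a *plan*, which lists an arm for each remaining round. It follows the plan until it decides to update. This decision may depend on everything observed so far. The algorithm is *batched* if the update times are fixed beforehand.

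**Discussion on $\kappa$ and the Burn-in:** Let $A(x,\theta)$ be the $K\times K$ matrix with entries $z_i\mathbb 1\{i=j\}-z_iz_j$. Then $\kappa=\sup_{x,\theta\in\Theta}1/\lambda_{\min}(A(x,\theta))$, and taking $\theta_1=-Sx$ shows that $\kappa\ge e^S$. To discuss lower-order terms without committing to the form of a regret bound, we use the following quantity.

**Definition 2.1.** The *burn-in* $T_L=T_L(K,d,S)$ is the least $T_0$ with the following property. For every $T\ge T_0$ and every $\rho$, some algorithm with $L$ updates has $R(T)\le T/4$ for all $\theta^\star\in\Theta$.

**Optimal Design policies:** The information matrix of an arm is $M(x,\theta)=A(x,\theta)\otimes xx^\top$. Its quadratic form is
$$Q_{x,\theta}(\Delta)=\Delta^\top M(x,\theta)\Delta=\mathrm{Var}_{y\sim z(x,\theta)}(x^\top\Delta_y).$$
For each $\theta$, every finite arm set $\mathcal X$ has a *G-optimal design*. This is a distribution $\pi$ on $\mathcal X$ with $M(x,\theta)\preceq Kd\,\mathbb E_{x'\sim\pi}M(x',\theta)$ for all $x\in\mathcal X$ (Lemma D.4).

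## 3 Batched Algorithm with a Polynomial Warm-up: `MERGE-MNL`

The algorithm takes a number $L\ge1$ of warm-up batches and sets
$$\sigma=(3S)^{1/L},\qquad B_L=\min\big\{(4\sigma)^{1+K/L},\ (2N)^{8\sigma^2}\big\}.\tag{1}$$
For sufficiently large absolute constants $c_1,c_2$, its other parameters are
$$q=\frac1{1200N^2B_L},\qquad \varepsilon=\frac1{100N},\qquad n=\Big\lceil\frac{c_1Kd^2S^6\iota}{q\varepsilon^2}\Big\rceil,$$
$$\tau_\beta=\big\lceil T^{1-2^{-\beta}}\big\rceil,\qquad \eta_\beta=c_2d\sqrt{K\iota/\tau_\beta}.$$

---

**Algorithm 1: `MERGE-MNL`**

1. Set $W_1=\mathbb R^d$ and $\bar\theta=0$. Let $\mathcal P_1$ be the partition of $\{0,\dots,K\}$ into singletons.
2. **For** $l=1,\dots,L$, perform Steps 3–7.
3. Play $n$ independent arms from $\pi_{W_l}$ (Section 3.1).
4. From this batch, compute the maximum likelihood estimate (MLE) $\hat\theta$ over $\Theta$, and the set $F_l$ of outcomes seen at least $6qn$ times.
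5. If $F_l=\{0,\dots,K\}$, set $\bar\theta=\hat\theta$, play any arm until round $Ln$, and go to Step 8.
6. From each class of $\mathcal P_l$ that meets $F_l$, pick one element of $F_l$. Call the resulting set $I_l$. Merge these classes into one to obtain $\mathcal P_{l+1}$.
7. Set $W_{l+1}=\{w\in W_l: w^\top\hat\theta_i=w^\top\hat\theta_j\text{ for all }i,j\in I_l\}$.
8. Let $\mathcal X_1$ be a $1/(ST)$-net of the sphere with at most $(3ST)^d$ points.
9. **For** $\beta=1,2,\dots$, until round $T$, perform Steps 10–11.
10. Play $2\tau_\beta$ independent arms from a G-optimal design $\pi_\beta$ for $\mathcal X_\beta$ at $\bar\theta$.
11. Compute $\hat f_\beta$ (Section 3.3). Set $\mathcal X_{\beta+1}=\{x\in\mathcal X_\beta:\hat f_\beta(x)\ge\max_{\mathcal X_\beta}\hat f_\beta-2\eta_\beta\}$.

---

We explain the steps, make two remarks, and then state the guarantee.

### 3.1 Exploring a Subspace

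To sample from $\pi_W$, draw a uniform unit vector $u\in W$ and then a uniform unit vector $\xi\in u^\perp\subset\mathbb R^d$. Play
$$x=u\cos\tfrac1{2S}+\xi\sin\tfrac1{2S}.$$
The perturbation changes each outcome probability by a factor of at most $e$, but it reaches all $d$ directions. As a result, *Step 4* estimates the whole vector $\theta^\star_i-\theta^\star_j$ for any two frequent outcomes $i,j$. If all outcomes are frequent, the warm-up has succeeded (*Step 5*).

### 3.2 Merging Outcomes

Otherwise, the frequent outcomes are hiding the rest. *Steps 6–7* pass to a subspace on which the frequent outcomes have almost equal logits. From then on they behave as one outcome, which the partition records. With $k_l=|I_l|$, batch $l$ removes $k_l-1$ classes and at most $k_l-1$ dimensions. Hence
$$\sum_l(k_l-1)\le K,\qquad \dim W_l\ge d-K.\tag{2}$$
Here $k_l\ge1$, because $6q<1/N$.

### 3.3 Successive Eliminations

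*Steps 8–11* use standard tools: elimination on the batch grid of Midigeshi et al., a one-step correction of the MLE, and the median of means.

Let $\bar\Theta=\{\theta\in\Theta:\mathrm{osc}(\theta-\bar\theta)\le\varepsilon\}$. Let $\tilde\theta$ be the MLE over $\bar\Theta$ from the first half of batch $\beta$, and let $H=\mathbb E_{x\sim\pi_\beta}M(x,\tilde\theta)$. For $x\in\mathcal X_\beta$ and each round $t$ of the second half, define
$$Y_t(x)=f(x,\tilde\theta)+\nabla_\theta f(x,\tilde\theta)^\top H^+\,\nabla_\theta\log z_{y_t}(x_t,\tilde\theta),$$
where $H^+$ is the pseudoinverse. Form $b=\lceil8\log(2T^2|\mathcal X_1|)\rceil$ disjoint groups of $\lfloor\tau_\beta/b\rfloor$ of these values. The estimate $\hat f_\beta(x)$ is the median of the group means. If $\tau_\beta<b$, set $\hat f_\beta=0$.

**Remark 3.1.** `B-MNL-CB` chooses designs among arms that may still be optimal. Our warm-up ignores rewards and looks for arms at which the outcomes are tied.

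**Remark 3.2.** The warm-up needs only convex optimization and linear algebra. The elimination phase enumerates a net, and we make no claim about its running time.

**Theorem 3.1** (Regret of `MERGE-MNL`). *Let $d\ge K+2$ and $G_L=LK^5d^2S^6B_L$. Algorithm 1 uses at most $L+\lceil\log_2\log_2T\rceil$ fixed batches and satisfies*
$$R(T)\le c\,d\sqrt{KT\iota}\,\log\log T+c\,G_L\,\iota.$$
*Moreover, $T_L\le c\,G_L\log(2G_L)$. This bound is attained by playing greedily after the warm-up.*

**Proof Sketch:** We track the diameter of the vectors $\theta_i^\star$ projected onto $W_l$. Suppose that an outcome lies at distance at least $1/C$ times this diameter from the affine span of the $k_l$ representatives. It then competes with all of them on roughly a $C^{-k_l}$ fraction of the sphere, or more. It can therefore be infrequent only if $C\gtrsim B_L^{1/k_l}$.

Step 7 projects this span away. Each unsuccessful batch thus divides the diameter by about $B_L^{1/k_l}$ and uses up $k_l-1$ classes. By (2), $\sum_l1/k_l\ge L^2/(K+L)$. Once $B_L$ is about $S^{(K+L)/L^2}$, the $L$ batches cannot all be unsuccessful. The second expression in (1) comes from a probability estimate that is better for large $k_l$. The full proof is in Appendix A.

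## 4 Lower Bound for Rarely Switching Algorithms

Given $K$, $d$, $S$, $L$ and $T$, define
$$m=\Big\lfloor\frac{K-1}L\Big\rfloor-1,\qquad s=4K\sqrt d\,\log(100NT),\qquad C=\Big(\frac S{s\sqrt K}\Big)^{1/L}.\tag{3}$$

### 4.1 Nested Simplices

Assume $d\ge K$, $m\ge1$ and $C\ge1$. Let $a_1,\dots,a_m$ be the standard basis of $\mathbb R^m$, and let $a_{m+1}=-(a_1+\dots+a_m)/\sqrt m$.

Draw a Haar-distributed orthogonal matrix $U\in\mathbb R^{d\times d}$ and an independent uniform sign $\chi$. Split the first $Lm$ columns of $U$ into blocks $U_1,\dots,U_L$ of $m$ columns each, and let $v$ be the next column. Put $s_l=sC^{L+1-l}$. The parameter vectors are as follows.

- *Level* $l\in\{1,\dots,L\}$ consists of $m+1$ of the outcomes $1,\dots,K-1$, with vectors $s_lU_la_i$. The levels are disjoint.
- Outcome $K$ has vector $\chi sv$.
- Every other outcome has vector $0$.

Outcome $K$ has reward $1$, and all other rewards are $0$. Each vector has norm at most $S/\sqrt K$, so $\theta^\star\in\Theta$.

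**Remark 4.1.** Each simplex surrounds the origin. Moving the arm into the span of a known level therefore makes some outcome of that level more likely, and a unit-norm arm must put its mass somewhere. The normalization is essential: in the solid ball, arms of norm $1/S$ reveal every outcome at once.

**Remark 4.2.** Some restriction on $K$ is needed for the question to concern adaptivity. Let $K=2d+1$ and $r=2d^{3/2}$. Take the unrewarded vectors $\pm re_1,\dots,\pm re_d$ and one rewarded vector $2rw/d$, with $w$ uniform in $\{\pm1\}^d$. Thus $S=O(d^2)$.

The arm $w/\sqrt d$ earns at least $1/2$. An arm with $w^\top x\le\sqrt d/4$ earns at most $e^{-d}$, and a fixed arm violates this condition with probability at most $e^{-d/32}$. Coupling with the model that lacks outcome $K$ shows that even a fully adaptive learner sees a reward with probability at most $2Te^{-d/32}$.

**Theorem 4.1.** *Let $d\ge K$, $m\ge1$ and $C\ge1$, and define*
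$$\zeta=\min\Big\{\big(6\sqrt m/C\big)^m,\ \ m^{-C^2/16}+e^{-\sqrt m/4}\Big\}.$$
*If $100LdT\zeta\le1$, then every algorithm with $L$ updates has $R(T)\ge T/3$ on one of the instances above. In particular, $T_L>T$.*

**Proof Sketch:** Suppose that the plan for epoch $l$ depends only on levels $1,\dots,l-1$. Relative to the remaining levels, each planned arm points in a random direction. To expose a deeper outcome, it must make all the logits of level $l$ unusually small. This has probability at most $3d\zeta$. Epoch $l$ therefore reveals at most level $l$, and the last plan is chosen without knowledge of $\chi$. The full proof is in Appendix B.

## 5 The Number of Updates

Throughout this section, $d\ge K+2$. The proofs are in Appendix C.

**Corollary 5.1** (Burn-in exponent). *For fixed $K$, $d$ and $L$,*
$$\frac K{L^2}-\frac2L\ \le\ \liminf_{S\to\infty}\frac{\log T_L}{\log S}\ \le\ \limsup_{S\to\infty}\frac{\log T_L}{\log S}\ \le\ \frac K{L^2}+\frac1L+6.$$

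**Corollary 5.2** (Updates needed to remove $\kappa$). *Let $K\ge2$, $S\ge3$ and $\Lambda=\min\{\sqrt K,\ \log S/\log(2+\log_KS)\}$.*

1. *If $L=\lceil4\Lambda\rceil$, then $T_L\le(KdS)^c$, and `MERGE-MNL` has regret $\tilde O(d\sqrt{KT}+(KdS)^c)$.*
2. *For every $a\ge1$ there is $\gamma>0$ such that $T_L>S^a$ whenever $d\le S^{1/4}$ and $1\le L\le\gamma\Lambda$.*

For fixed $\alpha<1$, any regret bound of the form $\mathrm{poly}(K,d,S)\,T^\alpha$ implies a polynomial burn-in. Part 2 therefore applies to all such bounds.

**Corollary 5.3** (Too few updates).

1. *Fix $L$ and let $d=K+2=\lfloor S^{1/4}\rfloor$. For all large $S$,*
$$\exp\big(S^{1/(9L)}\big)\le T_L\le\exp\big(cS^{2/L}\log S\big).$$
2. *Fix $a>0$. For all large $T$, there are $K,d\le\log^4T$ and $S=T^{o(1)}$ such that every algorithm with at most $a\log\log T$ updates has worst-case regret at least $T/3$. On the same class, `MERGE-MNL` has regret $T^{1/2+o(1)}$ with $O((\log\log T)^2)$ batches.*

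## 6 Conclusions and Future Work

Moving $\kappa$ to a lower-order term takes $O(\log\log T)$ batches, whatever the number of outcomes. On the sphere, replacing it by a polynomial takes a warm-up of $\Theta(\Lambda)$ updates, which is $\Theta(\sqrt K)$ for large $S$. Choosing the update times adaptively saves at most a constant factor.

The additive gap in Corollary 5.1 leaves the exponent undetermined when $L$ is of order $\sqrt K$ or larger. We have not optimized the polynomial factors, and we do not claim that the leading term or the additional $\log\log T$ batches are optimal on the sphere. It would also be interesting to identify the analogue of $\Lambda$ for other arm sets.

## Appendix A: Batched Algorithm `MERGE-MNL`

### A.1 Notations

1. $\Pi_l$ is the orthogonal projection onto $W_l$.
2. $D_l=1+\max_{i,j}\|\Pi_l(\theta_i^\star-\theta_j^\star)\|$.
3. $p_i(W)=\mathbb E\,z_i(u,\theta^\star)$, where $u$ is a uniform unit vector in $W$.
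4. $C_l=\max\big\{\tfrac12B_L^{1/k_l},\ \sqrt{\log B_L/(2\log(2N))}\big\}$.
5. Warm-up batch $l$ is *accurate* if the following hold, with $\Delta=\hat\theta-\theta^\star$:
   - (a) $p_j(W_l)\le36q$ for all $j\notin F_l$;
   - (b) $\|\Delta_i-\Delta_j\|\le\varepsilon$ for all $i,j\in F_l$.

**Proof of Theorem 3.1.** We have $2\tau_\beta\ge T$ once $2^\beta\ge\log_2T$, which gives the number of batches. Since $Ln\le cG_L\iota$, we may assume $Ln<T$.

There are at most $T$ batches. By Lemmas A.2 and A.4, the following holds outside an event of probability $1/T$. Every warm-up batch is accurate, and if $\theta^\star\in\bar\Theta$, every $\hat f_\beta$ has error at most $\eta_\beta$. The exceptional event contributes at most $1$ to the regret, so we work outside it.

We claim that the condition in Step 5 is met in some batch. If it is not, Lemma A.3 and $D_1\le3S=\sigma^L$ give
$$1\le D_{L+1}<\sigma^L\prod_{l=1}^L\frac2{C_l}.\tag{4}$$
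If $B_L=(2N)^{8\sigma^2}$, then every $C_l\ge2\sigma$, contradicting (4). Otherwise $B_L=(4\sigma)^{(K+L)/L}$. By (2) and Cauchy–Schwarz, $\sum_l1/k_l\ge L^2/(K+L)$. Hence
$$\prod_{l=1}^L\frac{C_l}2\ge4^{-L}B_L^{L^2/(K+L)}=\sigma^L,$$
which again contradicts (4). This proves the claim, and (b) then gives $\theta^\star\in\bar\Theta$.

By (5) below, $f(\cdot,\theta^\star)$ is $S$-Lipschitz, so the best arm in $\mathcal X_1$ has gap at most $1/T$. This arm is never eliminated. Every arm in $\mathcal X_{\beta+1}$ therefore has gap at most $4\eta_\beta+1/T$. Since $\tau_{\beta+1}/\sqrt{\tau_\beta}\le2\sqrt T$,
$$R(T)\le Ln+2\tau_1+\sum_\beta8\tau_{\beta+1}\eta_\beta+2\le cG_L\iota+cd\sqrt{KT\iota}\,\log\log T.$$

For the last assertion, play a maximizer of $f(\cdot,\bar\theta)$ after round $Ln$. This uses $L$ updates. Lemma D.1 gives $|f(x,\bar\theta)-f(x,\theta^\star)|\le2\varepsilon$ for all $x$, so the regret is at most $cG_L\iota+4\varepsilon T+1$. This is at most $T/4$ once $T$ exceeds a sufficiently large multiple of $G_L\log(2G_L)$. ∎

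### A.2 Supporting Lemmas for Theorem 3.1

The first lemma replaces $\kappa$ by the average frequencies of the outcomes.

**Lemma A.1.** *If $\dim W\ge2$, then for all $\Delta$, $i$ and $j$,*
$$\mathbb E_{x\sim\pi_W}Q_{x,\theta^\star}(\Delta)\ge\frac{\min\{p_i(W),p_j(W)\}}{55\,S^4d}\,\|\Delta_i-\Delta_j\|^2.$$

*Proof.* Let $u,x$ be as in Section 3.1. Let $\Sigma(u)$ be the covariance matrix of $\Delta_y$ for $y\sim z(u,\theta^\star)$. Since $\|x-u\|\le1/(2S)$ and $\mathrm{osc}(\theta^\star)\le2S$, Lemma D.1 gives $Q_{x,\theta^\star}(\Delta)\ge e^{-1}x^\top\Sigma(u)x$. Moreover,
$$\mathbb E[xx^\top\mid u]=uu^\top\cos^2\tfrac1{2S}+\frac{I-uu^\top}{d-1}\sin^2\tfrac1{2S}\succeq\frac I{5S^2d}.$$
Thus $\mathbb E\,Q_{x,\theta^\star}(\Delta)\ge\mathbb E\,\mathrm{tr}\,\Sigma(u)/(5eS^2d)$.

Now draw $y\sim z(u,\theta^\star)$. For a real function $\phi$ of the outcome, put $\Phi(u)=\mathbb E[\phi_y\mid u]$. Differentiation and Cauchy–Schwarz give
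$$\nabla\Phi(u)=\mathrm{Cov}(\phi_y,\theta^\star_y\mid u),\qquad\|\nabla\Phi(u)\|^2\le S^2\,\mathrm{Var}(\phi_y\mid u).\tag{5}$$
The Poincaré inequality on the unit sphere of $W$ states that $\mathrm{Var}\,\Phi\le\mathbb E\|\nabla\Phi\|^2/(\dim W-1)$. By the law of total variance,
$$\mathrm{Var}(\phi_y)\le(1+S^2)\,\mathbb E\,\mathrm{Var}(\phi_y\mid u).$$
Apply this to each coordinate of $\Delta_y$ and sum. We obtain
$$2S^2\,\mathbb E\,\mathrm{tr}\,\Sigma(u)\ge\sum_kp_k(W)\|\Delta_k-\mathbb E\Delta_y\|^2\ge\tfrac12\min\{p_i(W),p_j(W)\}\|\Delta_i-\Delta_j\|^2.$$
The claim follows because $20e<55$. ∎

**Lemma A.2.** *Suppose $n\le T$. Given the past, a warm-up batch is accurate with probability at least $1-T^{-2}$.*

*Proof.* Write $p_i=p_i(W_l)$. By Lemma D.1, the probability of observing $i$ in a round lies in $[p_i/3,\,3p_i]$. By Chernoff's bounds, an outcome with $p_i<q$ enters $F_l$ with probability at most $e^{-nq}$. An outcome with $p_i>36q$ misses $F_l$ with probability at most $e^{-nq}$. For large $c_1$, we have $Ne^{-nq}\le T^{-2}/2$. Outside these events, (a) holds and $p_i\ge q$ for all $i\in F_l$.

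Lemma D.2, with $\omega\le4S$, gives $\mathbb E_{x\sim\pi_{W_l}}Q_{x,\theta^\star}(\Delta)\le cS^2Kd\iota/n$ with probability at least $1-T^{-2}/2$. By (2), Lemma A.1 applies. For $i,j\in F_l$, it gives
$$\|\Delta_i-\Delta_j\|^2\le\frac{cKd^2S^6\iota}{nq}\le\varepsilon^2.\qquad∎$$

**Lemma A.3** (Contraction). *If batches $1,\dots,l$ are accurate and $F_l\ne\{0,\dots,K\}$, then $D_{l+1}<2D_l/C_l$.*

*Proof.* Since $D_{l+1}\le D_l$, we may assume $C_l\ge1$.

*Classes have small diameter.* In each batch, join one representative to each of the others by an edge. This builds a forest whose components are the classes. For an edge $\{i,j\}$, Step 7 and (b) show that the projection of $\theta^\star_i-\theta^\star_j$ onto any later subspace has norm at most $\varepsilon$. A path has at most $K$ edges. Hence, for $k\le l+1$ and $i,j$ in the same class of $\mathcal P_k$,
$$\|\Pi_k(\theta_i^\star-\theta_j^\star)\|\le K\varepsilon.\tag{6}$$

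*Infrequent outcomes are close to the span of the representatives.* Fix $i_0\in I_l$. For $i\in I_l$ and any outcome $j$, define
$$\hat b_i=\Pi_l(\hat\theta_i-\hat\theta_{i_0}),\qquad b_j=\Pi_l(\theta_j^\star-\theta_{i_0}^\star),\qquad\delta_j=\|\Pi_{l+1}b_j\|.$$
Then $\|\hat b_i-b_i\|\le\varepsilon$, and $W_{l+1}$ is the orthogonal complement of $V=\mathrm{span}\{\hat b_i\}$ in $W_l$. We claim that
$$1+\delta_j<D_l/C_l\qquad\text{for all }j\notin F_l.\tag{7}$$

Suppose that (7) fails for some $j\notin F_l$. Write $b_j=b'+\delta_jw$, with $b'\in V$ and $w$ a unit vector in $W_{l+1}$. Such a $w$ exists even if $\delta_j=0$, by (2). For $i\in I_l$, we have $\|\hat b_i-b'\|\le\|\hat b_i-b_j\|\le D_l$.

Let $g$ be a standard Gaussian vector in $W_l$. The variables $\xi_i=(\hat b_i-b')^\top g/D_l$ have variance at most $1$ and are independent of $g_0=w^\top g$. By Lemma D.3 and the definition of $C_l$, the event
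$$E=\Big\{\max_{i\in I_l}|\xi_i|\le g_0/C_l\Big\}$$
has probability at least $1/(8B_L)$. On $E$, we have $g_0\ge0$ and
$$(\hat b_i-b_j)^\top g\le(D_l/C_l-\delta_j)g_0\le g_0\le\|g\|\qquad\text{for all }i\in I_l.$$

Put $u=g/\|g\|$, a uniform unit vector in $W_l$. Each $i'\in F_l$ shares a class of $\mathcal P_l$ with a representative. On $E$, (6) therefore gives
$$(\theta_{i'}^\star-\theta_j^\star)^\top u\le K\varepsilon+\varepsilon+1=1.01.$$
The most likely outcome at $u$ has probability at least $1/N$. Either it lies outside $F_l$, or $z_j(u,\theta^\star)\ge e^{-1.01}/N$. In both cases, the outcomes outside $F_l$ have total probability at least $1/(4N)$. Consequently,
$$\sum_{k\notin F_l}p_k(W_l)\ge\frac1{32NB_L}>36Nq.$$
This contradicts (a) and proves (7).

*The new diameter.* For $j\in F_l$, (6) gives $\delta_j\le K\varepsilon\le1/2$. At least one outcome lies outside $F_l$, so
$$D_{l+1}\le1+2\max_j\delta_j\le2\max_{j\notin F_l}(1+\delta_j)<2D_l/C_l.\qquad∎$$

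**Lemma A.4.** *Suppose $\theta^\star\in\bar\Theta$. Given the past, with probability at least $1-T^{-2}$, a completed batch $\beta$ satisfies $|\hat f_\beta(x)-f(x,\theta^\star)|\le\eta_\beta$ for all $x\in\mathcal X_\beta$.*

*Proof.* We have $b\le cd\iota$. If $\tau_\beta<b$, then $\eta_\beta\ge1$ and there is nothing to prove.

By Lemma D.1, outcome probabilities and variances at any two parameters in $\bar\Theta$ agree within a factor of $2$. Put $\Delta=\theta^\star-\tilde\theta$. Lemma D.2 gives $\|\Delta\|_H^2\le cKd\iota/\tau_\beta$ with probability at least $1-T^{-2}/2$. Condition on a first half for which this holds.

Fix $x\in\mathcal X_\beta$. The design property gives $M(x,\tilde\theta)\preceq4KdH$. For every vector $\Gamma$,
$$|\nabla_\theta f(x,\tilde\theta)^\top\Gamma|=|\mathrm{Cov}_{y\sim z(x,\tilde\theta)}(\rho_y,x^\top\Gamma_y)|\le\tfrac12Q_{x,\tilde\theta}(\Gamma)^{1/2}\le\sqrt{Kd}\,\|\Gamma\|_H.$$
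Hence $w=H^+\nabla_\theta f(x,\tilde\theta)$ satisfies $Hw=\nabla_\theta f(x,\tilde\theta)$ and $\|w\|_H^2\le Kd$. In terms of $w$,
$$Y_t(x)-f(x,\tilde\theta)=x_t^\top w_{y_t}-\sum_iz_i(x_t,\tilde\theta)\,x_t^\top w_i.$$
It follows that $\mathrm{Var}\,Y_t(x)\le2\|w\|_H^2\le2Kd$.

Apply the second part of Lemma D.1 with $r=2\varepsilon$, first to $\phi_i=x_t^\top w_i$ and then to $\phi_i=\rho_i$. Using Cauchy–Schwarz over $x_t$ in the first case, we get
$$|\mathbb EY_t(x)-f(x,\tilde\theta)-w^\top H\Delta|\le4\varepsilon\sqrt{Kd}\,\|\Delta\|_H,$$
$$|f(x,\theta^\star)-f(x,\tilde\theta)-w^\top H\Delta|\le4\varepsilon\sqrt{Kd}\,\|\Delta\|_H.$$
The bias of $Y_t(x)$ is thus at most $c\varepsilon Kd\sqrt{\iota/\tau_\beta}\le\eta_\beta/2$.

By Chebyshev's inequality, each group mean is within $2\sqrt{2Kd/\lfloor\tau_\beta/b\rfloor}\le\eta_\beta/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-b/8}\le1/(2T^2|\mathcal X_1|)$. A union bound over $x$ finishes the proof. ∎

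## Appendix B: Lower Bound for Rarely Switching Algorithms

### B.1 Notations

1. $h(w)=\max_{i\le m+1}a_i^\top w$ for $w\in\mathbb R^m$, and $h_l(x)=h(U_l^\top x)$. The largest logit in level $l$ is $s_lh_l(x)$.
2. $\mathcal V_l$ consists of the vectors $U_ka_i$ with $k>l$, the last $d-Lm$ columns of $U$, and the negatives of those columns. It contains at most $3d$ unit vectors.
3. An arm $x$ is *$l$-blocked* if $w^\top x\le\frac C2h_l(x)$ for all $w\in\mathcal V_l$.

**Proof of Theorem 4.1.** Define a reference process in which the algorithm receives modified outcomes. In epoch $l\le L$, they are drawn from $z(x_t,\theta^\star)$ conditioned to lie in levels $1,\dots,l$. This conditional law depends on the instance only through $U_1,\dots,U_l$. Outcomes in epoch $L+1$ do not affect the arms, so we need not specify them.

Generate the reference outcomes from independent uniform variables. The plan for epoch $l$ is then a function of these variables, the seed, and $U_1,\dots,U_{l-1}$. We take it to be empty if the epoch never starts. By Lemma B.2, for $l\le L$ the expected number of arms in this plan that are not $l$-blocked is at most $3dT\zeta$. This count covers the entire plan, so it does not matter how the end of the epoch is chosen.

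Run the true and reference processes with the same $U$, $\chi$ and seed. While their histories agree, couple the next outcomes maximally. By Lemma B.1, at an $l$-blocked arm in epoch $l$, the two outcome laws have total variation distance at most $1/(100T)$. The probability of any disagreement in epochs $1,\dots,L$ is at most the expected sum of the total variation distances along the reference process. This is at most
$$3LdT\zeta+\tfrac1{100}\le0.04.$$
If there is no disagreement, the two processes play the same $T$ arms.

In the reference process, $\chi$ is independent of $U$ and the arms jointly. Since outcome $0$ has logit zero,
$$f(x,\theta^\star)\le\frac{e^{\chi sv^\top x}}{1+e^{\chi sv^\top x}}.$$
The right side averages to $1/2$ over $\chi$. The expected total reward in the true process is therefore at most $0.54T$.

The arm $\chi v$ earns $e^s/(e^s+K)\ge0.99$ per round. The regret averaged over $(U,\chi)$ is thus at least $0.45T$. ∎

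### B.2 Supporting Lemmas for Theorem 4.1

**Lemma B.1.** *At an $l$-blocked arm, the outcomes outside levels $1,\dots,l$ have total probability at most $1/(100T)$.*

*Proof.* A positive combination of the $a_i$ is zero, so $h\ge0$. Also $w_i\le h(w)$ and
$$-w_i=\sqrt m\,a_{m+1}^\top w+\sum_{j\ne i}w_j\le2m\,h(w).$$
Hence $h(w)\ge\|w\|_\infty/(2m)$.

Let $\lambda=\max_{k\le l}s_kh_k(x)$ be the largest logit in levels $1,\dots,l$. Since $x$ is $l$-blocked, every outcome outside these levels has logit at most $s_{l+1}\frac C2h_l(x)\le\lambda/2$. Their total probability is at most $Ne^{-\lambda/2}$.

Because $\|x\|=1$, some coordinate of $U^\top x$ has absolute value at least $1/\sqrt d$. If it belongs to a block $k\le l$, then $h_k(x)\ge1/(2m\sqrt d)$. Otherwise, some $w\in\mathcal V_l$ has $w^\top x\ge1/(2m\sqrt d)$, and therefore $Ch_l(x)\ge1/(m\sqrt d)$. Since $s_k\ge sC$ for all $k\le L$, both cases give
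$$\lambda\ge\frac s{2m\sqrt d}\ge2\log(100NT).\qquad∎$$

**Lemma B.2.** *Given $U_1,\dots,U_{l-1}$, a fixed arm fails to be $l$-blocked with probability at most $3d\zeta$.*

*Proof.* The remaining columns of $U$ form a uniformly random orthonormal basis of the orthogonal complement of $U_1,\dots,U_{l-1}$. If the arm has no component in this complement, it is $l$-blocked. Otherwise, its coordinate vector in this basis has a uniform direction. Being $l$-blocked is invariant under positive scaling, so we may replace that vector by a standard Gaussian vector.

Each element of $\mathcal V_l$ is a unit vector in this complement, orthogonal to $U_l$, with fixed coordinates in the basis. By a union bound, it suffices to prove
$$P:=\mathbb P\big(g_0>\tfrac C2h(g)\big)\le\zeta$$
for independent standard Gaussians $g_0\in\mathbb R$ and $g\in\mathbb R^m$.

For $t\ge0$, the set $\{h\le t\}$ is a simplex of volume $((m+\sqrt m)t)^m/m!\le(2et)^m$. The Gaussian density is at most $(2\pi)^{-m/2}$, so $\mathbb P(h(g)\le t)\le(3t)^m$. Since $\mathbb E|g_0|^m\le m^{m/2}$,
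$$P\le\mathbb E\,(6|g_0|/C)^m\le(6\sqrt m/C)^m.$$

Next, take $t=\sqrt{(\log m)/2}$. By (8) below, each coordinate of $g$ exceeds $t$ with probability at least $1/(4\sqrt m)$. Therefore
$$P\le\mathbb P(g_0>Ct/2)+\mathbb P(h(g)\le t)\le m^{-C^2/16}+e^{-\sqrt m/4}.\qquad∎$$

## Appendix C: The Number of Updates

We use repeatedly that (3) gives $m\ge K/L-2$.

**Proof of Corollary 5.1.** For fixed $K$ and $L$, (1) gives $B_L=O(S^{K/L^2+1/L})$. Theorem 3.1 then gives the upper bound.

The lower bound is trivial if $m\le0$. Otherwise, take $T=\lceil S^a\rceil$ with $0<a<m/L$. Then $C=S^{1/L-o(1)}$ and $T\zeta\to0$. By Theorem 4.1, $T_L>S^a$ for all large $S$. ∎

**Proof of Corollary 5.2.** Put $\nu=2+\log_KS$.

*Part 1.* By Theorem 3.1, it suffices to bound $B_L$ by a polynomial. If $\Lambda=\sqrt K$, then $\sqrt K\le\log_2S$ and $L\ge4\sqrt K$. Thus
$$B_L\le4^{1+\sqrt K}(3S)^{1/L+K/L^2}\le12S^3.$$
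Otherwise $L\ge4\log S/\log\nu$, so $\sigma^2\le S^{4/L}\le\nu$. Since $2N\le K^3$, we get $B_L\le K^{24\nu}=K^{48}S^{24}$.

*Part 2.* Take $T=\lceil S^a\rceil$. The condition $1\le L\le\gamma\Lambda$ implies $K\ge\gamma^{-2}$ and $S\ge2^{1/\gamma}$. If $\gamma$ is small enough in terms of $a$, then
$$m\ge\frac K{2L}\ge\sqrt K,\qquad s\sqrt K\le4\sqrt S\log(100NT)\le S^{2/3},\qquad100LdT\le S^{a+1}.$$
In particular, $C\ge S^{1/(3L)}\ge\nu^{1/(3\gamma)}$. By Theorem 4.1, it remains to show that $\zeta\le S^{-a-1}$.

If $C\ge36m$, then
$$\zeta\le C^{-m/2}\le S^{-K/(12L^2)}\le S^{-1/(12\gamma^2)},$$
which suffices for small $\gamma$. If $C<36m$, then $m\ge\max\{C/36,\sqrt K\}$. Hence
$$C^2\log m\ge\tfrac12\nu^{2/(3\gamma)}\log K,\qquad\sqrt m\ge(C/36)^{1/4}K^{1/8}\ge\tfrac1{20}\nu^{1/(12\gamma)}\log K.$$
We have $\nu\ge2$ and $\log S\le\nu\log K$. For small $\gamma$, both quantities therefore exceed $16(a+2)\log S$. This gives $\zeta\le2S^{-a-2}\le S^{-a-1}$. ∎

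**Proof of Corollary 5.3.**

*Part 1.* The upper bound follows from Theorem 3.1 and the second expression in (1). For the lower bound, take $T=\lceil\exp(S^{1/(9L)})\rceil$. For large $S$, we have $s\sqrt K=O(S^{1/2+1/9})\le S^{2/3}$, so $C\ge S^{1/(3L)}$. Also $m=\Omega(S^{1/4})$. Therefore
$$\zeta\le\exp\big(-S^{2/(3L)}/16\big)+\exp\big(-\Omega(S^{1/8})\big).$$
It follows that $LdT\zeta\to0$, and Theorem 4.1 applies.

*Part 2.* Take $L=\lceil a\log\log T\rceil$, $m=\lceil\log^3T\rceil$, $K=L(m+1)+1$, $d=K+2$ and $S=s\sqrt K(\log T)^L$. Then $C=\log T$, and $\zeta\le T^{-2}$ for large $T$. Theorem 4.1 gives the lower bound.

Here $\log S=O((\log\log T)^2)$. Run Algorithm 1 with $L'=\lceil\log_2(3S)\rceil$ warm-up batches. Then $\sigma\le2$ and $B_{L'}\le(2N)^{32}$, so $G_{L'}=T^{o(1)}$. Theorem 3.1 gives regret $T^{1/2+o(1)}$. ∎

## Appendix D: General Lemmas and Results

The results in this section are standard, and we include proofs for completeness.

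**Lemma D.1** (Self-concordance; cf. Bach, 2010). *Let $p$ and $p'$ be the softmax distributions of logit vectors $\alpha$ and $\alpha+\psi$, where $\max_i\psi_i-\min_i\psi_i\le r$. Then $e^{-r}\le p_i'/p_i\le e^r$, and variances under $p$ and $p'$ agree within a factor $e^r$. If $r\le1$, then for every $\phi$,*
$$|\mathbb E_{p'}\phi-\mathbb E_p\phi-\mathrm{Cov}_p(\phi,\psi)|\le2r\sqrt{\mathrm{Var}_p\phi\;\mathrm{Var}_p\psi}.$$

*Proof.* The ratio $p'_i/p_i$ equals $e^{\psi_i}/\mathbb E_pe^\psi$. The comparison of variances follows from $\mathrm{Var}_p\phi=\min_a\mathbb E_p(\phi-a)^2$.

Let $\mathbb E_t$ denote expectation under the softmax of $\alpha+t\psi$. The first derivative of $\mathbb E_t\phi$ is $\mathrm{Cov}_t(\phi,\psi)$. The second is $\mathbb E_t[(\phi-\mathbb E_t\phi)(\psi-\mathbb E_t\psi)^2]$. On $[0,1]$, its absolute value is at most $re^r\sqrt{\mathrm{Var}_p\phi\,\mathrm{Var}_p\psi}$. Taylor's theorem gives the claim. ∎

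**Lemma D.2** (Maximum likelihood; cf. van de Geer, 2000). *Let $\Theta'\subseteq\Theta$ be compact and contain $\theta^\star$, and let $\omega=\max_{\theta\in\Theta'}\mathrm{osc}(\theta-\theta^\star)$. Let $\hat\theta$ be an MLE over $\Theta'$ from $n$ independent arms with law $\pi$. With probability at least $1-\delta$,*
$$\mathbb E_{x\sim\pi}Q_{x,\theta^\star}(\hat\theta-\theta^\star)\le\frac{c(1+\omega)^2Kd\log(3Sn/\delta)}n.$$

*Proof.* Let $\mathcal N\subseteq\Theta'$ be a $1/n$-net of size at most $(3Sn)^{Kd}$. Let $\ell(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^\star$, and put
$$J(\theta)=\mathbb E_x\sum_i\Big(\sqrt{z_i(x,\theta)}-\sqrt{z_i(x,\theta^\star)}\Big)^2.$$
Then $\mathbb Ee^{\ell(\theta)/2}=(1-J(\theta)/2)^n\le e^{-nJ(\theta)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\ell(\theta)+nJ(\theta)\le2\log(|\mathcal N|/\delta)\qquad\text{for all }\theta\in\mathcal N.$$
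The net point $\theta'$ nearest to $\hat\theta$ has $\ell(\theta')\ge\ell(\hat\theta)-2\ge-2$. Hence $nJ(\theta')\le2\log(|\mathcal N|/\delta)+2$.

Put $r_i=\log(z_i(x,\theta')/z_i(x,\theta^\star))$. This differs from $x^\top(\theta_i'-\theta_i^\star)$ by a quantity independent of $i$, and $|r_i|\le\omega$. Using $|e^{r/2}-1|\ge|r|/(2+|r|)$, we obtain
$$\mathbb E_xQ_{x,\theta^\star}(\theta'-\theta^\star)\le\mathbb E_x\sum_iz_i(x,\theta^\star)r_i^2\le(2+\omega)^2J(\theta').$$
Finally, $Q_{x,\theta^\star}(\hat\theta-\theta^\star)\le2Q_{x,\theta^\star}(\theta'-\theta^\star)+2/n^2$. ∎

We use the standard tail bounds for $g_0\sim N(0,1)$ and $t\ge0$:
$$\tfrac14e^{-t^2}\le\mathbb P(g_0\ge t)\le\tfrac12e^{-t^2/2}.\tag{8}$$

**Lemma D.3.** *Let $\xi_1,\dots,\xi_k$ be centered and jointly Gaussian, with variances at most $1$, and independent of $g_0\sim N(0,1)$. For $C\ge1$,*
$$\mathbb P\big(\max_i|\xi_i|\le g_0/C\big)\ge\tfrac18\max\big\{(2C)^{-k},\,(2k)^{-2C^2}\big\}.$$

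*Proof.* Šidák's (1967) inequality states that a centered Gaussian vector satisfies $\mathbb P(\max_i|\xi_i|\le t)\ge\prod_i\mathbb P(|\xi_i|\le t)$. For $t=1/C$, each factor is at least $1/(2C)$. Since $\mathbb P(g_0\ge1)\ge1/8$, the first bound follows.

For $t=\sqrt{2\log(2k)}$, (8) and a union bound give $\mathbb P(\max_i|\xi_i|\le t)\ge1/2$. Also by (8), $\mathbb P(g_0\ge Ct)\ge\frac14(2k)^{-2C^2}$. This gives the second bound. ∎

**Lemma D.4** (Matrix form of Kiefer and Wolfowitz, 1960). *For any finite family of positive semidefinite $D\times D$ matrices $M_x$, there is a distribution $\pi$ such that $M_x\preceq D\,\mathbb E_{x'\sim\pi}M_{x'}$ for every $x$.*

*Proof.* Restrict to the sum of the ranges of the matrices. Choose $\pi$ to maximize $\log\det H$, where $H=\mathbb E_{x'\sim\pi}M_{x'}$. The derivative towards the point mass at $x$ is nonpositive, so $\mathrm{tr}(H^{-1}M_x)\le D$. Hence $M_x\preceq DH$. ∎
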